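\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{pro}{Proposition}
\theoremstyle{definition}
\newtheorem{defe}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\M}{\mathcal{M}}

\begin{document}

\title{Privacy Leakage under Arbitrary Data Correlation\\ and Prior Knowledge: A Model-Free Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When data are correlated, the protection given by differential privacy (DP) depends on the joint distribution and on what the adversary already knows. Known bounds either assume a model of the distribution or depend on its least likely outcomes. We prove bounds for every distribution on $n$ binary tuples and every amount of prior knowledge. Let $\kappa$ be the largest 1-Wasserstein distance between the two conditional laws of the database that an adversary tries to distinguish. The factor by which correlation amplifies the privacy parameter of DP mechanisms lies between $\kappa$ and $O(\kappa^2\log n)$. For approximate privacy, $\log n$ is replaced by $\log\log(1/\delta)$, so the bound does not depend on the size of the database. For linear queries, pairwise information suffices. Let $S$ be the largest weighted sum of absolute conditional regression coefficients on one tuple. Student noise of scale $O(S/\varepsilon)$ gives pure leakage at most $\varepsilon$, which is optimal in terms of $S$. The same rule is false for Laplace noise, whose worst-case scale is $\Theta(S\log n/\varepsilon)$.
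\end{abstract}

\begin{IEEEkeywords}
privacy leakage, correlated data, prior knowledge, Wasserstein distance.
\end{IEEEkeywords}

\section{Introduction}

Differential privacy (DP) \cite{DMNS} limits the effect of one tuple on a published result. If tuples are correlated, the result can still reveal that tuple through the others \cite{KM11}. The size of this leakage also depends on which tuples the adversary knows in advance. Bayesian differential privacy \cite{YSN} and prior differential privacy (PDP) \cite{LRYY} measure the leakage against all such adversaries.

Two questions are basic to the subject. Under which distributions does DP still protect individuals \cite{GK}? And which measure of correlation should replace the sensitivity when noise is calibrated \cite{Zhu,LCM,LRYY}? The following example shows how much is at stake.

Example 1 \textit{A hidden fair coin selects one of two populations. Given the coin, the $n$ bits of the database are independent with mean $(1\pm\tanh\theta)/2$, where $\theta=10\sqrt{\log n/n}$. We want to publish their sum. Group privacy asks for noise of scale $n/\varepsilon$. The Wasserstein mechanism \cite{SWC} asks for at least $5\sqrt{n\log n}/\varepsilon$, because changing one bit moves a little probability between two distant modes. However, whatever the adversary knows, changing one bit changes only $O(\log n)$ bits on average. We will show that this last fact alone makes noise of scale $O(\log n/\varepsilon)$ sufficient. The estimates in this example are checked in Appendix \ref{App:lower}.}

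It is not clear that averages can be enough. Privacy must hold for every output, including outputs of exponentially small probability, and an average says little about those. Li et al.\ \cite{LRYY} expressed the leakage of the Laplace mechanism through regression coefficients when the data are Gaussian. For general discrete data, their method traverses a graph with exponentially many nodes. Ghosh and Kleinberg \cite{GK} treated all DP mechanisms, for distributions that are positively affiliated or weakly dependent.

We show that averages do suffice, provided that they are bounded under every state of prior knowledge. The distribution on $\{0,1\}^n$ is arbitrary. It may have dense or high-order interactions, correlations of both signs, hard constraints and arbitrarily small marginals. The contributions are the following.

\begin{enumerate}
\item We characterize the distributions under which DP protects individuals, up to a square and a logarithm. The amplification of the privacy parameter is at least $\kappa$ and at most $O(\kappa^2\log n)$, where $\kappa$ is a 1-Wasserstein distance (Corollary \ref{Cor:A}). For approximate privacy the bound is independent of $n$ (Theorem \ref{Th:all}).
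\item We prove that a sum $S$ of pairwise dependence coefficients is a valid sensitivity for linear queries. Student noise of scale $O(S/\varepsilon)$ gives $\varepsilon$-PDP (Theorem \ref{Th:student}), and no mechanism does better in terms of $S$ (Proposition \ref{Pro:opt}).
\item We determine the worst-case leakage of the Laplace mechanism of scale $\lambda$. It is of order $(S/\lambda)\log n$ (Theorems \ref{Th:laplace} and \ref{Th:lower}). The Gaussian formula thus has an analogue for all binary distributions, with an extra logarithm that cannot be removed.
\end{enumerate}

Section \ref{Sec:related} reviews earlier work, and Section \ref{Sec:pre} fixes notation. Section \ref{Sec:factors} defines the measures of correlation and our main tool. Sections \ref{Sec:all} and \ref{Sec:linear} treat general mechanisms and linear queries. Section \ref{Sec:tight} gives lower bounds, and Section \ref{Sec:concl} concludes. The longer proofs are in the appendices.

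\section{Related Work}\label{Sec:related}

\subsection{Data Correlation}

Zhu et al.\ \cite{Zhu} and Liu et al.\ \cite{LCM} proposed calibrating Laplace noise to a sum of pairwise dependence coefficients. Our quantity $S$ has this form, although the coefficients are different and are maximized over prior knowledge. We are not aware of an earlier proof that such a sum controls the leakage for arbitrary joint distributions.

The Wasserstein mechanism of Song et al.\ \cite{SWC} applies to any Pufferfish framework \cite{KM14}. Its scale is an $\infty$-Wasserstein distance, that is, the longest distance that any mass must travel. Refinements use the full transport plan \cite{Ding,Yang26}, or discard a mass $\delta$ and obtain approximate privacy \cite{NCG}.

The work closest to Theorem \ref{Th:all} is that of Ghosh and Kleinberg \cite{GK}. They found the exact worst-case leakage of DP mechanisms under positive affiliation. They also proved an $O(\varepsilon)$ bound under a Dobrushin-type condition, which requires an influence matrix to have norm below one. Comparison theorems beyond Dobrushin's condition use contraction of block updates \cite{RvH}. Our parameters need not lie below any threshold.

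\subsection{Prior Knowledge}

Yang et al.\ \cite{YSN} introduced adversaries who know an arbitrary subset of the tuples, and analyzed Gaussian fields with positive correlations. Li et al.\ \cite{LRYY} allowed correlations of both signs. Lange et al.\ \cite{Lange} gave further bounds for structured models. Bai et al.\ \cite{Bai} showed that composition in Pufferfish requires inequalities of DP type. They convert DP into Pufferfish privacy when all but a few tuples jointly carry little information about the target. Theorem \ref{Th:all} gives such a conversion without that requirement.

\subsection{Techniques}

Two of our parameters come from the study of sampling algorithms. The parameter $C$ is the total influence used to bound spectral independence \cite{ALO}, and it is known to yield Chernoff bounds \cite{KKS}. The parameter $\kappa$ is coupling independence \cite{CZ,CFGZZ}. Disclosing coordinates one at a time is a localization scheme \cite{CE}. Disclosing a coordinate of small influence appears in \cite{CLMM,CFGZZ} for spin systems of bounded degree. We also borrow Burkholder's idea of dominating the increments of one martingale by those of another \cite{Burk}, and the John--Nirenberg argument \cite{Garsia}. The differential inequality in Lemma \ref{Lem:tilt} is in the spirit of trickle-down equations \cite{AKV}. Noise with polynomial tails was used for DP in \cite{NRS}, for a different purpose.

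\section{Preliminaries}\label{Sec:pre}

\subsection{Notations}

A database $x\in\{0,1\}^n$ is drawn from a distribution $\mu$ that is not a point mass. Lipschitz conditions on databases refer to the Hamming distance. Logarithms are natural, and $D(\cdot\|\cdot)$ is the Kullback--Leibler divergence. We write $X\lesssim Y$ if $X\le KY$ for a constant $K$. Constants are absolute, except that they may depend on a tail parameter $\beta$ where one is present.

A \emph{state} $\tau$ of prior knowledge assigns values to some set of tuples, possibly empty, and has positive probability. The conditional distribution is $\mu_\tau$, with moments $\E_\tau$, $\Var_\tau$ and $\Cov_\tau$. Tuple $k$ is \emph{free} at $\tau$ if $v_k=\Var_\tau(x_k)>0$. For a function $h$ and a free tuple $k$, put
\[
\partial_k h=\E_\tau[h\mid x_k=1]-\E_\tau[h\mid x_k=0],
\qquad\text{so that}\qquad \Cov_\tau(h,x_k)=v_k\,\partial_kh .
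\]
The dependence of $v_k$ and $\partial_k$ on $\tau$ is left implicit. Let $\|h\|_\mu$ be the maximum of $|\partial_kh|$ over all states and all free tuples. A \emph{linear query} is a function $s(x)=a_0+\sum_ja_jx_j$ with real weights.

\subsection{Differential Privacy and Prior Differential Privacy}

\begin{defe}
A mechanism $\M$ is $(\varepsilon,\delta)$-DP if $\Pr(\M(x)\in O)\le e^\varepsilon\Pr(\M(x')\in O)+\delta$ for all output events $O$ and all $x,x'$ that differ in one tuple.
\end{defe}

\begin{defe}
A mechanism $\M$ is $(\varepsilon,\delta)$-PDP for $\mu$ if
\[
\Pr(\M(x)\in O\mid\tau,x_i=c)\le e^\varepsilon\Pr(\M(x)\in O\mid\tau,x_i=1-c)+\delta
\]
for all states $\tau$, free tuples $i$, values $c\in\{0,1\}$ and events $O$. The \emph{leakage} $l(\M)$ is the least $\varepsilon$ for which this holds with $\delta=0$.
\end{defe}

We omit $\delta$ when it is zero. That case is the notion of \cite{YSN,LRYY}. To protect a set of distributions, as in \cite{LRYY}, one takes the supremum of our bounds over the set.

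\section{Measuring Correlation under Prior Knowledge}\label{Sec:factors}

\subsection{Influence Factors}

\begin{defe}
The \emph{conditional sensitivity} $S$ of a linear query, the \emph{total influence} $C$ and the \emph{transport constant} $\kappa$ are
\[
S=\max_{\tau,i}\sum_{j=1}^n|a_j|\,|\partial_ix_j|,\qquad
C=\max_{\tau,i}\sum_{j=1}^n|\partial_ix_j|,\qquad
\kappa=\max_{F\ 1\text{-Lipschitz}}\|F\|_\mu ,
\]
where $i$ ranges over the tuples that are free at $\tau$.
\end{defe}

The number $\partial_ix_j$ is the regression coefficient of $x_j$ on $x_i$ given $\tau$. It equals the conditional Pearson coefficient times $\sqrt{v_j/v_i}$, so $S$ and $C$ involve pairs only. Note that $S$ is the maximum of $\|\sum_j\pm a_jx_j\|_\mu$ over all signs.

By Kantorovich duality, $\kappa$ is the largest 1-Wasserstein distance between $\mu_{\tau,x_i=1}$ and $\mu_{\tau,x_i=0}$. In other words, it is the expected number of tuples that must change with $x_i$ under the best coupling. We have $1\le C\le\kappa\le n$. For independent tuples, $C=\kappa=1$ and $S$ is the usual sensitivity.

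\noindent\textbf{Remark 1.} A categorical attribute can be encoded by one indicator per value, since hard constraints are allowed. Our results then apply, because Lipschitz functions extend from the valid codewords to the cube without increasing their range. The states now also include knowledge that certain values are excluded. This affects both the parameters and the resulting guarantee.

\subsection{Disclosing Tuples One at a Time}

The first lemma reduces leakage to a covariance.

\begin{lem}\label{Lem:balance}
Let $i$ be free at $\tau$, and let $\mu'=\frac12(\mu_{\tau,x_i=0}+\mu_{\tau,x_i=1})$.
\begin{enumerate}
\item For every $h$, $\|h\|_{\mu'}\le2\|h\|_\mu$. So $S$, $C$ and $\kappa$ at most double on passing to $\mu'$.
\item If $u>0$ and $|\Cov_{\mu'}(x_i,u)|\le\gamma\,\E_{\mu'}u$ with $\gamma\le1/4$, then $\E_\tau[u\mid x_i=1]$ and $\E_\tau[u\mid x_i=0]$ are within a factor $e^{5\gamma}$ of each other.
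\end{enumerate}
\end{lem}

\begin{proof}
Fix a state $\tau'$ of $\mu'$ and a free tuple $k$. Call a value of $(x_i,x_k)$ a cell if it has positive probability given $\tau$ and $\tau'$. The mean of $h$ on a cell is the same under $\mu$ and $\mu'$. If there are two cells, they are the events $x_k=0$ and $x_k=1$, and $\partial_kh$ is unchanged. Otherwise, any two cells are joined through cells by at most two changes of one coordinate. Each change moves the mean by at most $\|h\|_\mu$. Conditional means given $x_k$ are averages of cell means, so 1) follows.

For 2), call the two means $u_1$ and $u_0$. The hypothesis reads $|u_1-u_0|\le2\gamma(u_1+u_0)$, and $\log\frac{1+2\gamma}{1-2\gamma}\le5\gamma$.
\end{proof}

From now on, $g=x_i$ is the attacked tuple. We bound its covariances by disclosing free tuples one at a time, in an adaptive order. This happens only in the analysis. Disclosing $x_k$ changes $H=\E_\tau h$ by $\Delta H=(x_k-\E_\tau x_k)\,\partial_kh$. Let $G=\E_\tau g$, and let $*$ denote the state at which we stop. If the values are drawn from $\mu$, then $G$ and $H$ are martingales, and
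\begin{equation}\label{Eq:total}
\Cov(g,h)=\E\sum\Delta G\,\Delta H+\E\,\Cov_*(g,h).
\end{equation}
The next lemma lets us choose an order in which $G$ moves slowly.

\begin{lem}\label{Lem:select}
Fix a state, and give the free tuples weights $y_k\ge0$ with $\sum_j|a_j|y_j>0$. Then some $k$ with $y_k>0$ satisfies
\[
v_k|\partial_kg|\le\frac{S\,y_k}{\sum_j|a_j|y_j}.
\]
In particular, if the denominator is positive, each of the following holds for some free $k$:
\begin{equation}\label{Eq:select}
\text{(a)}\quad|\partial_kg|\le\frac{C}{\sum_jv_j},\qquad\qquad
\text{(b)}\quad|\partial_kg|\le\frac{S\,|\partial_ks|}{\Var_\tau s}.
\end{equation}
\end{lem}

\begin{proof}
By symmetry of covariance, $\sum_k|a_k|v_k|\partial_kg|=\sum_k|a_k||\Cov_\tau(x_i,x_k)|\le S$. The first claim follows by averaging. For (a), take all $a_k=1$ and $y_k=v_k$. For (b), take $y_k=v_k|\partial_ks|$ and use $\Var_\tau s=\sum_ka_kv_k\partial_ks$.
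\end{proof}

\section{Privacy Leakage of General Mechanisms}\label{Sec:all}

\subsection{Privacy Leakage Formulation}

\begin{thm}\label{Th:all}
There is an absolute constant $K$ such that the following holds for every $\mu$. Let $0<\varepsilon\le1$ and $0\le\delta<1$, and suppose that
\[
\varepsilon':=K\,C\kappa\,\varepsilon\,\log\bigl(2+\min\{\varepsilon n,\ \log(1/\delta)\}\bigr)\le1 .
\]
Then every $(\varepsilon,\delta)$-DP mechanism is $(\varepsilon',\,2\delta\varepsilon'/\varepsilon)$-PDP.
\end{thm}

Here $\log(1/0)=\infty$. The theorem also covers any adaptive sequence of DP releases, by applying it to their composition.

Let the \emph{amplification factor} $A(\mu)$ be the infimum of all $A\ge1$ such that every $\varepsilon$-DP mechanism with $\varepsilon\le1/A$ is $A\varepsilon$-PDP.

\begin{cor}\label{Cor:A}
For every $\mu$,
\[
\kappa\le A(\mu)\lesssim C\kappa\log(en)\le\kappa^2\log(en).
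\]
In particular, $A(\mu)$ is polylogarithmic in $n$ along a family of distributions if and only if $\kappa$ is.
\end{cor}

\begin{proof}
The upper bound is Theorem \ref{Th:all} with $\delta=0$. For the lower bound, let $F$, $\tau$ and $i$ attain $\kappa$. Release $F(x)$ with Laplace noise of scale $1/\varepsilon$, which is $\varepsilon$-DP. The output exceeds $\max F$ with probability proportional to $e^{\varepsilon F(x)}$. Hence the leakage is at least $\kappa\varepsilon-O(\varepsilon^2)$ as $\varepsilon\to0$ with $\mu$ fixed.
\end{proof}

\subsection{Impact of an Observation on the Posterior}

After an output of a DP mechanism, the posterior is the prior multiplied by $e^f$ for a Lipschitz function $f$. Let $f$ be $\varepsilon$-Lipschitz with $\max f-\min f\le B$, and put $\eta=\kappa\varepsilon$. At a state $\tau$, define
\[
\nu_\tau\propto e^f\mu_\tau,\qquad d_k=\E_{\nu_\tau}x_k-\E_\tau x_k,\qquad W=\sum_kv_k .
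\]
In this section, disclosed values are drawn from the posterior. Write $\tau_k$ for the random state obtained by adding $x_k\sim\nu_\tau$ to $\tau$. For every function $h$,
\begin{equation}\label{Eq:step}
\E_{\nu_\tau}h-\E_\tau h=d_k\,\partial_kh+\E\bigl[\E_{\nu_{\tau_k}}h-\E_{\tau_k}h\bigr].
\end{equation}
We measure the distance between posterior and prior by the largest total discrepancy along an order of disclosure:
\[
T(\tau)=\max_{k\text{ free}}\bigl\{|d_k|+\E\,T(\tau_k)\bigr\},
\]
with $T(\tau)=0$ if no tuple is free. Whichever tuple $k$ is disclosed, $T$ decreases in expectation by at least $|d_k|$.

\begin{lem}\label{Lem:drift}
If $8C\eta\le1$, then at every state
\[
T\le4\eta W,\qquad T^2\le4BW,\qquad \log\E_\tau e^{f}-\E_\tau f\le4\eta^2W .
\]
\end{lem}

\begin{proof}
Induction on \eqref{Eq:step} gives $|\E_{\nu_\tau}h-\E_\tau h|\le\|h\|_\mu T$. Taking $h=\sum_k\pm x_k$ gives $\sum_k|d_k|\le CT$. Let $D=D(\nu_\tau\|\mu_\tau)=\E_{\nu_\tau}f-\log\E_\tau e^f$. Taking $h=f$ gives
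\begin{equation}\label{Eq:J}
D+\bigl(\log\E_\tau e^f-\E_\tau f\bigr)=\E_{\nu_\tau}f-\E_\tau f\le\min\{\eta T,B\}.
\end{equation}
Both terms on the left are nonnegative.

Now follow an order that attains $T$. At each step, let $d$ be the current discrepancy of the disclosed tuple, and let $\tilde v$ be its current posterior variance. The divergence between Bernoulli laws with means $p$ and $q$ is $\int_q^p\frac{p-t}{t(1-t)}\,dt$, and $t(1-t)\le p(1-p)+|p-q|$ on this interval. The chain rule therefore gives
\[
D\ge\E\sum\frac{d^2}{2(\tilde v+|d|)} .
\]
Conditional variances are supermartingales, and each tuple is disclosed at most once. So $\E\sum\tilde v\le\sum_k\Var_{\nu_\tau}(x_k)\le W+CT$. Since $T=\E\sum|d|$ and $C\ge1$, the Cauchy--Schwarz inequality yields
\[
T^2\le2D\,(W+2CT).
\]
With $D\le\eta T$, this gives $T\le2\eta W+T/2$, which is the first bound. Hence $2CT\le W$, and $D\le B$ gives the second bound. The third follows from the first and \eqref{Eq:J}.
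\end{proof}

\subsection{Proof of Theorem \ref{Th:all}}

\begin{proof}
For $B\ge1$, let $\Gamma(\varepsilon,B)$ be the supremum of $|\E_{\nu_\tau}g-\E_\tau g|$ over all states and all $f$ as above. We claim that for every $\varepsilon>0$,
\begin{equation}\label{Eq:rec}
\Gamma(\varepsilon,B)\le C\eta\,(40+4\log B)+\tfrac18\,\Gamma(2\varepsilon,2B).
\end{equation}
Since $\Gamma\le1$, we may assume $16C\eta\le1$.

\emph{States with $W\le1/(32\eta^2)$.} Let $u=e^f/\E_\tau e^f$, so that $\E_{\nu_\tau}g-\E_\tau g=\Cov_\tau(g,u)$. Jensen's inequality and Lemma \ref{Lem:drift}, applied to $2f$, give $\E_\tau u^2\le e^{16\eta^2W}<2$. Split $u$ as the sum of
\[
u_1=(u-u^2/16)_+\qquad\text{and}\qquad u_2=\min\{u,u^2/16\}.
\]
The map $t\mapsto(e^t-e^{2t}/16)_+$ is $16$-Lipschitz. So $u_1$ is $16\varepsilon$-Lipschitz, and $|\Cov_\tau(g,u_1)|\le16\eta v_i\le4\eta$. Next, $\log u_2$ is a $2$-Lipschitz function of $f$, and $\E_\tau u_2\le1/8$. So $|\Cov_\tau(g,u_2)|\le\Gamma(2\varepsilon,2B)/8$. At these states, therefore,
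\[
|\E_{\nu_\tau}g-\E_\tau g|\le\Gamma_0:=4\eta+\tfrac18\Gamma(2\varepsilon,2B).
\]

\emph{The other states.} Define an increasing concave function $\Phi$ by $\Phi(0)=0$ and
\[
\Phi'(t)=C\min\{32\eta^2,\ 4\eta/t,\ 4B/t^2\}.
\]
We show that $|\E_{\nu_\tau}g-\E_\tau g|\le\Gamma_0+\Phi(T(\tau))$ at every state, by induction on the number of free tuples. It remains to treat $W>1/(32\eta^2)$. Choose $k$ by \eqref{Eq:select}(a). By Lemma \ref{Lem:drift}, $|\partial_kg|\le C/W\le\Phi'(T)$. Then \eqref{Eq:step}, the induction hypothesis and concavity give
\[
|\E_{\nu_\tau}g-\E_\tau g|\le|d_k|\,\Phi'(T)+\Gamma_0+\Phi(T-|d_k|)\le\Gamma_0+\Phi(T).
\]
Splitting the integral of $\Phi'$ at $1/\eta$ and $B/\eta$ gives $\Phi\le C\eta(36+4\log B)$. This proves \eqref{Eq:rec}. Iterating it, and using $\Gamma\le1$ for the remainder, we obtain
\begin{equation}\label{Eq:Gamma}
\Gamma(\varepsilon,B)\le C\eta\sum_{j\ge0}4^{-j}\bigl(40+4\log(2^jB)\bigr)\lesssim C\kappa\varepsilon\log(2B).
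\end{equation}

Finally, let $\M$ be $(\varepsilon,\delta)$-DP and let $O$ be an event. Put $b=\delta/(e^\varepsilon-1)$ and $u(x)=\Pr(\M(x)\in O)+b$. For neighboring databases, $u(x)\le e^\varepsilon u(x')$. If $u$ is identically zero, there is nothing to prove. Otherwise $f=\log u$ is $\varepsilon$-Lipschitz. Its oscillation is at most $\varepsilon n$, and also at most $\log(1+1/b)\le\log(3/\delta)$. So we may take $B=2+\min\{\varepsilon n,\log(1/\delta)\}$.

Fix an adversary $(\tau,i)$, and apply \eqref{Eq:Gamma} to the distribution $\mu'$ of Lemma \ref{Lem:balance}. If $K$ is large enough, that lemma gives
\[
\Pr(\M(x)\in O\mid\tau,x_i=c)+b\le e^{\varepsilon'}\bigl(\Pr(\M(x)\in O\mid\tau,x_i=1-c)+b\bigr).
\]
The theorem follows, since $b(e^{\varepsilon'}-1)\le2\delta\varepsilon'/\varepsilon$.
\end{proof}

\section{Privacy Leakage of Linear Queries}\label{Sec:linear}

For a linear query, the product $C\kappa$ can be replaced by the pairwise quantity $S$, to the first power. Whether a logarithm remains depends on the tails of the noise.

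\subsection{Noise Calibration}

\begin{thm}\label{Th:student}
For each $\beta>1$ there is a constant $K_\beta$ with the following property. Let $\M(x)=s(x)+\lambda\xi$, where $\xi$ has density proportional to $(1+t^2)^{-\beta/2}$. For every $\mu$ and every linear query $s$,
\[
l(\M)\le K_\beta\,S/\lambda
\]
whenever the right side is at most $1$.
\end{thm}

This noise is a rescaled Student variable, and it has variance $1$ when $\beta=4$. So for $\varepsilon\le1$ we obtain an unbiased $\varepsilon$-PDP answer with standard deviation $O(S/\varepsilon)$. The mechanism needs nothing about $\mu$ except an upper bound on $S$.

\begin{thm}\label{Th:laplace}
Let $\M$ add Laplace noise of scale $\lambda$ to $s(x)$. There is an absolute constant $K$ such that, for every $\mu$ and every linear query $s$,
\[
l(\M)\le K\,(S/\lambda)\log(en)
\]
whenever the right side is at most $1$.
\end{thm}

For Gaussian data, the leakage in \cite[Theorem 6]{LRYY} is proportional to the absolute value of a sum of regression coefficients, divided by $\lambda$. Theorems \ref{Th:student} and \ref{Th:laplace} have the same form, with the absolute values inside the sum.

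\subsection{Impact of a Bounded Window}

Both theorems follow from an estimate on the correlation between $g$ and the event that $s$ lies in a given window. Call $\varphi:\mathbb{R}\to[0,1]$ a \emph{bump} if it is twice continuously differentiable, vanishes outside $[-1,1]$, and satisfies $|\varphi''|\le1$.

\begin{pro}\label{Pro:bump}
For each $\beta>0$ there is $\sigma_0\in(0,1)$ such that the following holds. Let $s$ be a linear query with $S\le\sigma$, where $0<\sigma\le\sigma_0$, and let $|s|\le R$ on the support of $\mu$. Let $w:[0,\infty)\to(0,1]$ be nonincreasing with $w(t)\ge e^{-\beta t}$. Then every bump $\varphi$ satisfies
\[
|\Cov(g,\varphi(s))|\lesssim\sigma\Bigl(1+\sum_{p\ge0:\ 2^p<R}2^{-p}\log\frac1{w(2^{p+2})}\Bigr)\,\E\,w(|s|).
\]
\end{pro}

\begin{proof}
See Appendix \ref{App:bump}.
\end{proof}

The sum has one term for each dyadic distance from the window. It converges if $w$ decays polynomially. If $w$ decays exponentially, all its terms are equal. This is the source of the logarithm for Laplace noise.

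\subsection{Proofs of Theorems \ref{Th:student} and \ref{Th:laplace}}

Fix an adversary and an output $r$. Pass to the distribution $\mu'$ of Lemma \ref{Lem:balance}, and replace $s$ by $(s-r)/\lambda$. The new query has conditional sensitivity at most $\sigma=2S/\lambda$. We may assume $0<\sigma\le\sigma_0$, since $s$ is constant if $S=0$ and the constants in the theorems may be taken large. The likelihood of $r$ is proportional to $U(s)$, where $U$ is the unnormalized noise density. By Lemma \ref{Lem:balance}, it suffices to bound $|\Cov(g,U(s))|/\E\,U(s)$.

Fix a smooth even function $\chi$ that is nonincreasing in $|t|$, equals $1$ on $[-\frac12,\frac12]$, and vanishes outside $[-1,1]$.

\begin{proof}[Proof of Theorem \ref{Th:student}]
Here $U(t)=(1+t^2)^{-\beta/2}$. Write $U=\sum_{j\ge0}U_j$, where $U_0=U\chi$ and $U_j(t)=U(t)(\chi(2^{-j}t)-\chi(2^{1-j}t))$ for $j\ge1$. We have $|U^{(k)}(t)|\lesssim(1+|t|)^{-\beta-k}$ for $k\le2$. So $U_j(t)$ is $O(2^{-\beta j})$ times a bump evaluated at $2^{-j}t$.

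Apply Proposition \ref{Pro:bump} to the query $2^{-j}s$, with $w(t)=(1+t)^{-\beta}$. The sum over $p$ is bounded, and so
\[
|\Cov(g,U_j(s))|\lesssim2^{-j}\sigma\,\E(2^j+|s|)^{-\beta}\le2^{-j}\sigma\,\E\,U(s).
\]
Summing over $j$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Th:laplace}]
Here $U(t)=e^{-|t|}$, and we use Proposition \ref{Pro:bump} with $\beta=2$. We may assume that $r$ lies between the extreme values of the query on the support. Indeed, moving $r$ beyond them only multiplies the likelihood by a constant. Each free tuple has $|a_j|\le\sigma$, so $|s|\le n\sigma$. Write
\[
U=\tilde U-(1-U)\chi,\qquad\text{where}\quad\tilde U=U(1-\chi)+\chi .
\]

The function $\tilde U$ is smooth, and it and its first two derivatives are $O(U)$. A smooth partition of unity writes it as a sum over $j\in\mathbb{Z}$ of $O(e^{-|j|})$ times a bump evaluated at $t-j$. Terms with $|j|>n\sigma+1$ vanish on the support. For the others, apply the proposition to $s-j$ with $w(t)=e^{-2t}$ and $R=2n+1$. This gives
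\[
|\Cov(g,\tilde U(s))|\lesssim\sigma\log(en)\sum_je^{-|j|}\,\E e^{-2|s-j|}\lesssim\sigma\log(en)\,\E\,U(s).
\]

For the second part, let $J$ be the largest integer with $2^J\sigma\le\sigma_0$. Then
\[
(1-U(t))\chi(t)=(1-U(t))\chi(2^Jt)+\sum_{j=0}^{J-1}(1-U(t))\bigl(\chi(2^jt)-\chi(2^{j+1}t)\bigr).
\]
The first term lies between $0$ and $O(\sigma)U$, so it contributes $O(\sigma)\E\,U(s)$. Term $j$ of the sum is $O(2^{-j})$ times a bump evaluated at $2^jt$. It vanishes on the support unless $2^{-j-2}\le n\sigma$, which leaves $O(\log(en))$ values of $j$. Apply the proposition to $2^js$ with $w(t)=\exp(-2^{-j}t)$ and $R=n$. Term $j$ then contributes $O(\sigma)(1+2^{-j}\log(en))\,\E\,U(s)$. The total is $O(\sigma\log(en))\,\E\,U(s)$.
\end{proof}

\section{Tightness of the Bounds}\label{Sec:tight}

The standard packing argument shows that Theorem \ref{Th:student} is optimal in the worst case over distributions with a given $S$.

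\begin{pro}\label{Pro:opt}
For every integer $S\ge1$ and every $0<\varepsilon\le1$, there is a distribution under which the count query has conditional sensitivity $S$ and the following holds. Every $\varepsilon$-PDP mechanism errs by at least $S/(4\varepsilon)$ with probability at least $1/4$ on some database in the support.
\end{pro}

\begin{proof}
Take $k=\lfloor1/\varepsilon\rfloor$ independent uniform bits, and repeat each one $S$ times. An adversary may know all blocks but one. So changing one block changes output probabilities by a factor of at most $e^\varepsilon$. Output probabilities on the all-zero and all-one databases are thus within a factor $e<3$. Their counts differ by $kS\ge S/(2\varepsilon)$. Hence the error cannot be below $S/(4\varepsilon)$ with probability above $3/4$ on both.
\end{proof}

The logarithm in Theorem \ref{Th:laplace} is also necessary, even if $S$ is replaced by the larger parameter $\kappa$.

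\begin{thm}\label{Th:lower}
Fix $\alpha\in(0,1]$. For all large $n$ there are a distribution on $n+1$ tuples, a count query with $S\le\kappa$, and a scale $\lambda$ such that
\[
(\kappa/\lambda)\log n\lesssim\alpha,
\]
while the Laplace mechanism of scale $\lambda$ has leakage at least $\alpha/2$. This leakage occurs for an adversary with no prior knowledge.
\end{thm}

\begin{proof}
See Appendix \ref{App:lower}.
\end{proof}

Thus there is no constant $K$ for which Laplace noise of scale $KS/\varepsilon$ always gives $\varepsilon$-PDP. The mechanism in Theorem \ref{Th:lower} is $(1/\lambda)$-DP, so these distributions also have $A(\mu)\gtrsim\kappa\log n$.

\section{Conclusion}\label{Sec:concl}

Average dependence, bounded under every state of prior knowledge, controls worst-case leakage for all distributions on binary tuples. For general DP mechanisms, the right measure is the 1-Wasserstein constant $\kappa$, up to a square and a logarithm. For a linear query, a sum of pairwise regression coefficients suffices, and we found the worst-case order of the noise for both Student and Laplace mechanisms. We did not optimize the constants, and we did not address how to compute $S$ or $\kappa$ for a given model. Whether $A(\mu)\lesssim\kappa\log n$ always holds remains open.

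\begin{thebibliography}{99}
\bibitem{DMNS} C. Dwork, F. McSherry, K. Nissim, and A. Smith, ``Calibrating noise to sensitivity in private data analysis,'' in \emph{TCC}, 2006.
\bibitem{KM11} D. Kifer and A. Machanavajjhala, ``No free lunch in data privacy,'' in \emph{SIGMOD}, 2011.
\bibitem{YSN} B. Yang, I. Sato, and H. Nakagawa, ``Bayesian differential privacy on correlated data,'' in \emph{SIGMOD}, 2015.
\bibitem{LRYY} Y. Li, X. Ren, S. Yang, and X. Yang, ``Impact of prior knowledge and data correlation on privacy leakage: A unified analysis,'' arXiv:1906.02606, 2019.
\bibitem{GK} A. Ghosh and R. Kleinberg, ``Inferential privacy guarantees for differentially private mechanisms,'' in \emph{ITCS}, 2017.
\bibitem{Zhu} T. Zhu, P. Xiong, G. Li, and W. Zhou, ``Correlated differential privacy: Hiding information in non-IID data set,'' \emph{IEEE Trans. Inf. Forensics Security}, 2015.
\bibitem{LCM} C. Liu, S. Chakraborty, and P. Mittal, ``Dependence makes you vulnerable: Differential privacy under dependent tuples,'' in \emph{NDSS}, 2016.
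\bibitem{SWC} S. Song, Y. Wang, and K. Chaudhuri, ``Pufferfish privacy mechanisms for correlated data,'' in \emph{SIGMOD}, 2017.
\bibitem{KM14} D. Kifer and A. Machanavajjhala, ``Pufferfish: A framework for mathematical privacy definitions,'' \emph{ACM Trans. Database Syst.}, 2014.
\bibitem{Ding} N. Ding, ``Kantorovich mechanism for Pufferfish privacy,'' arXiv:2201.07388, 2022.
\bibitem{Yang26} W. Yang \emph{et al.}, ``Noise reduction for Pufferfish privacy: A practical noise calibration method,'' arXiv:2601.06385, 2026.
\bibitem{NCG} S. Nietert, R. Cummings, and Z. Goldfeld, ``Outlier-robust optimal transport: Duality, structure, and statistical analysis,'' arXiv:2111.01361, 2021.
\bibitem{RvH} P. Rebeschini and R. van Handel, ``Comparison theorems for Gibbs measures,'' arXiv:1308.4117, 2013.
\bibitem{Lange} M. Lange, P. Guerra-Balboa, J. Parra-Arnau, and T. Strufe, ``Balancing privacy and utility in correlated data: A study of Bayesian differential privacy,'' \emph{Proc. VLDB Endow.}, 2025.
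\bibitem{Bai} J. Bai, G. He, X. Gu, D. Kifer, and K. Maeng, ``Composition for Pufferfish privacy,'' arXiv:2602.02718, 2026.
\bibitem{ALO} N. Anari, K. Liu, and S. Oveis Gharan, ``Spectral independence in high-dimensional expanders and applications to the hardcore model,'' in \emph{FOCS}, 2020.
\bibitem{KKS} T. Kaufman, R. Kyng, and F. Sold\`a, ``Scalar and matrix Chernoff bounds from $\ell_\infty$-independence,'' arXiv:2111.02177, 2021.
\bibitem{CZ} X. Chen and X. Zhang, ``A near-linear time sampler for the Ising model with external field,'' in \emph{SODA}, 2023.
\bibitem{CFGZZ} X. Chen, W. Feng, H. Guo, X. Zhang, and Z. Zou, ``Deterministic counting from coupling independence,'' arXiv:2410.23225, 2024.
\bibitem{CE} Y. Chen and R. Eldan, ``Localization schemes: A framework for proving mixing bounds for Markov chains,'' in \emph{FOCS}, 2022.
\bibitem{CLMM} Z. Chen, K. Liu, N. Mani, and A. Moitra, ``Strong spatial mixing for colorings on trees and its algorithmic applications,'' in \emph{FOCS}, 2023.
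\bibitem{Burk} D. L. Burkholder, ``Boundary value problems and sharp inequalities for martingale transforms,'' \emph{Ann. Probab.}, 1984.
\bibitem{Garsia} A. M. Garsia, \emph{Martingale Inequalities: Seminar Notes on Recent Progress}. Benjamin, 1973.
\bibitem{AKV} N. Anari, F. Koehler, and T.-D. Vuong, ``Trickle-down in localization schemes and applications,'' in \emph{STOC}, 2024.
\bibitem{NRS} K. Nissim, S. Raskhodnikova, and A. Smith, ``Smooth sensitivity and sampling in private data analysis,'' in \emph{STOC}, 2007.
\end{thebibliography}

\appendices

\section{Proof of Proposition \ref{Pro:bump}}\label{App:bump}

Throughout, $S\le\sigma$. At a state $\tau$ we write $m=\E_\tau s$ and $V=\Var_\tau s$. Every disclosure satisfies $|\Delta m|\le\sigma$, and $|\Cov_\tau(g,s)|\le\sigma$. We need two lemmas. The first is used when $s$ is concentrated near the window.

\begin{lem}\label{Lem:smooth}
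If $\psi$ is twice continuously differentiable and $|\psi''|\le1$, then at every state
\[
|\Cov_\tau(g,\psi(s))|\le\sigma|\psi'(m)|+82\,\sigma\sqrt V .
\]
\end{lem}

\begin{proof}
Let $L$ be the least constant such that $|\Cov_\tau(g,\psi(s))|\le L\sigma\sqrt V$ for all states and all such $\psi$ with $\psi(m)=\psi'(m)=0$. These functions satisfy $|\psi(s)|\le(s-m)^2/2$, so the covariance is at most $V/2$. There are finitely many states, so $L$ is finite. Subtracting a tangent line shows that the lemma holds with $L$ in place of $82$. It remains to prove $L\le82$.

Fix a state, and fix $\psi$ with $\psi(m)=\psi'(m)=0$. The symbols $G$, $m$ and $V$ refer to this initial state. If $V\le\sigma^2$, the covariance is at most $\sigma\sqrt V/2$. Otherwise, disclose tuples according to \eqref{Eq:select}(b). Stop as soon as
\[
V_*\le V/16\qquad\text{or}\qquad|G_*-G|\ge64\sigma/\sqrt V .
\]
Each step has $|\Delta G|\le16\sigma|\Delta m|/V\le16\sigma/\sqrt V$. So $|G_*-G|\le80\sigma/\sqrt V$ always. Since $\E\sum(\Delta m)^2\le V$, we also have $\E(G_*-G)^2\le256\sigma^2/V$. Hence the second stopping condition holds with probability at most $1/16$. As $\E V_*\le V$, the Cauchy--Schwarz inequality gives $\E\sqrt{V_*}\le\sqrt V/4+\sqrt V/4$. Therefore
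\begin{align*}
|\Cov_\tau(g,\psi(s))|&\le\bigl|\E[(G_*-G)\psi(s)]\bigr|+\E\,|\Cov_*(g,\psi(s))|\\
&\le40\sigma\sqrt V+\sigma\,\E|m_*-m|+L\sigma\,\E\sqrt{V_*}\ \le\ (41+L/2)\,\sigma\sqrt V .
\end{align*}
Thus $L\le41+L/2$.
\end{proof}

The second lemma is a Chernoff-type estimate. It will let us avoid tuples whose rare value has a large effect on the window.

\begin{lem}\label{Lem:tilt}
Let $\ell=\sum_{k\in\mathcal B}|a_k|z_k$, where $\mathcal B$ is a set of tuples and each $z_k$ is $x_k$ or $1-x_k$. For every distribution $\nu$,
\[
\E_\nu\ell\le2\,\E_\mu\ell+2\sigma D(\nu\|\mu).
\]
The same holds with any $\mu_\tau$ in place of $\mu$.
\end{lem}

\begin{proof}
Let $\mu^t\propto e^{t\ell}\mu$, and let $I(t)$ be the conditional sensitivity of $s$ under $\mu^t$. The states and free tuples do not depend on $t$. So $I(t)$ is the maximum of finitely many smooth functions of the form $\partial_jh$, with $h=\sum_k\pm a_kx_k$. We show that its right derivative is at most $I^2$.

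Fix $t$, and take any $\tau$, $j$ and $h$ with $\partial_jh=I(t)$. Let $\E^c$ be expectation under $\mu^t$ given $\tau$ and $x_j=c$. Put $p_k^c=\E^cz_k$ and $b_k^c=\E^c[h\mid z_k=1]-\E^ch$, with $b_k^c=0$ if $p_k^c=0$. Then $|b_k^c|\le I$. The derivative of $\E^ch$ is the covariance of $h$ and $\ell$ under $\E^c$, so
\[
\frac{d}{dt}\,\partial_jh=\sum_{k\in\mathcal B}|a_k|\,(p_k^1b_k^1-p_k^0b_k^0).
\]
If $p_k^0$ and $p_k^1$ are both positive, then $j$ stays free after $z_k=1$ is added to $\tau$. Maximality then gives $b_k^1\le b_k^0$, and hence $p_k^1b_k^1-p_k^0b_k^0\le|p_k^1-p_k^0|\,I$. This bound is immediate if either probability is zero. Since $|p_k^1-p_k^0|=|\partial_jx_k|$, the sum is at most $I^2$. It follows that $I(t)\le\sigma/(1-\sigma t)$ for $0\le t<1/\sigma$.

Next,
\[
\frac{d}{dt}\E_{\mu^t}\ell=\sum_{k\in\mathcal B}|a_k|\Cov_{\mu^t}(z_k,\ell)\le I(t)\sum_{k\in\mathcal B}|a_k|\Var_{\mu^t}(z_k)\le I(t)\,\E_{\mu^t}\ell .
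\]
So $\E_{\mu^t}\ell\le2\E_\mu\ell$ for $t\le1/(2\sigma)$. Integrating gives $\log\E_\mu e^{\ell/(2\sigma)}\le\E_\mu\ell/\sigma$. The claim now follows from $\E_\nu F\le D(\nu\|\mu)+\log\E_\mu e^F$ with $F=\ell/(2\sigma)$. Conditioning does not increase $S$, which gives the last sentence.
\end{proof}

\begin{proof}[Proof of Proposition \ref{Pro:bump}]
At a state $\tau$, put
\[
Z=\E_\tau\varphi(s),\qquad Y=\E_\tau w(|s|),\qquad\rho=(\E_\tau s^2)^{1/2}.
\]
Disclosed values are drawn from $\mu$, so $Z$ and $Y$ are martingales. The support of $\varphi$ and Markov's inequality give
\begin{equation}\label{Eq:Y}
Z\le e^\beta Y,\qquad w(2\rho)\le\tfrac43Y .
\end{equation}

\emph{(1) Stopping.} We stop when $\rho\le8$ or $Z\le\sigma w(2\rho)$. In the first case, Lemma \ref{Lem:smooth} and $|\varphi'|\le1$ bound the remaining covariance by $O(\sigma)$, while $Y\ge\frac34e^{-16\beta}$. In the second case the remaining covariance is at most $Z$. In both cases it is $O(\sigma Y)$. So the last term of \eqref{Eq:total} is $O(\sigma\,\E\,w(|s|))$.

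\emph{(2) Choice of the next tuple.} Suppose that we have not stopped. If $V\ge\rho^2/2$, we use \eqref{Eq:select}(b). This gives a step of type I, with
\begin{equation}\label{Eq:I}
|\Delta G|\le2\sigma|\Delta m|/\rho^2 .
\end{equation}

Otherwise $|m|>\rho/\sqrt2$. Let $\nu=\varphi(s)\mu_\tau/Z$, and for free $k$ let
\[
d_k=\E_\nu x_k-\E_\tau x_k=v_k\,\partial_k\varphi(s)/Z .
\]
Since $|\E_\nu s|\le1$ and $\rho>8$, we have $\sum_k|a_k||d_k|\ge|m|-1\ge\rho/2$.

Let $\mathcal B=\{k:|d_k|>3v_k\}$. For $k\in\mathcal B$, let $z_k$ indicate the value of $x_k$ whose probability is larger under $\nu$, and let $q_k=\E_\tau z_k$. From $3q_k(1-q_k)<|d_k|\le1-q_k$ we get $q_k<1/3$, and then $|d_k|>2q_k$. Lemma \ref{Lem:tilt} gives $\sum_{\mathcal B}|a_k|(|d_k|-q_k)\le2\sigma D(\nu\|\mu_\tau)$. Also $D(\nu\|\mu_\tau)\le\log(1/Z)$ and $Z>\sigma e^{-2\beta\rho}$. Hence
\[
\sum_{k\in\mathcal B}|a_k||d_k|\le4\sigma\bigl(\log(1/\sigma)+2\beta\rho\bigr)\le\rho/4,
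\]
if $\sigma_0$ is small enough. Apply Lemma \ref{Lem:select} with $y_k=|d_k|$ outside $\mathcal B$ and $y_k=0$ on $\mathcal B$. This gives a step of type II, with
\begin{equation}\label{Eq:II}
|\Delta G|\le\frac{4\sigma|\Delta Z|}{\rho Z},\qquad|\Delta Z|\le3Z .
\end{equation}
Each step discloses a free tuple, so the process stops within $n$ steps.

\emph{(3) The contribution of one scale.} Say that a step has level $p$ if it starts from a state with $2^p<\rho\le2^{p+1}$. Only levels with $p\ge3$ and $2^p<R$ occur. Fix $p$, and condition on the history up to the start of the first step of level $p$, if there is one. Let $Z_p$ and $Y_p$ be the values at that time. We show that
\begin{equation}\label{Eq:level}
\Bigl|\E\sum_{\text{level }p}\Delta G\,\Delta Z\Bigr|\lesssim\sigma2^{-p}Z_p\log(3/Z_p).
\end{equation}

Consider type II first. The function $z\log(1/z)$ is concave and nonnegative on $[0,1]$. Its second derivative is at most $-1/(4Z)$ on $(0,4Z]$. So a step of type II lowers its expectation by at least $\E(\Delta Z)^2/(8Z)$, and no step raises it. By \eqref{Eq:II}, these steps contribute at most $32\sigma2^{-p}Z_p\log(1/Z_p)$.

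Now let $N$ be the sum of $\Delta G$ over the steps of type I and level $p$, and put $b=4\sigma2^{-p}$. By \eqref{Eq:I}, each increment of this martingale is at most $b$ in absolute value. At the start of any such step, $V\le4^{p+1}$, and $V$ bounds the expected sum of all remaining $(\Delta m)^2$. So from any stopping time, the expected remaining quadratic variation of $N$ is at most $4\sigma^216^{-p}4^{p+1}=b^2$. By Kolmogorov's inequality, $N$ then moves a further distance $2b$ with probability at most $1/4$. The overshoot is at most $b$. Iterating gives $\Pr(|N|>3jb)\le4^{-j}$ for all integers $j\ge0$, and hence $\E e^{|N|/(6b)}\le3$.

By orthogonality of martingale increments, these steps contribute $\E[N\varphi(s)]$. Apply Jensen's inequality under the measure with density $\varphi(s)/Z_p\le1/Z_p$. It gives $\E[|N|\varphi(s)]\le6bZ_p\log(3/Z_p)$. This proves \eqref{Eq:level}.

\emph{(4) Summation.} For $z,\omega>0$ we have $z\log(1/z)\le z\log(1/\omega)+\omega$. Take $\omega=w(2^{p+2})$, which is at most $w(2\rho)$ at level $p$. By \eqref{Eq:Y},
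\[
Z_p\log(3/Z_p)\lesssim\Bigl(1+\log\frac1{w(2^{p+2})}\Bigr)Y_p .
\]
By optional stopping, the expectation of $Y_p$ on the event that level $p$ occurs is at most $\E\,w(|s|)$. Summing \eqref{Eq:level} over $p$ and using \eqref{Eq:total} completes the proof.
\end{proof}

\section{Proof of Theorem \ref{Th:lower}}\label{App:lower}

\begin{proof}
The database consists of a bit $x_0$ and $n$ further bits, which we write as signs $y_j\in\{\pm1\}$. Let $t=\sum_jy_j$, and set
\[
\gamma=\frac{\alpha}{2\log n},\qquad\theta=(\gamma/n)^{1/3},\qquad q(t)=\gamma\log(1+\theta|t|).
\]
Then $n\theta^2=\gamma/\theta=n^{1/3-o(1)}$, and $0\le q\le1/2$ on $[-n,n]$ for large $n$. Define the distribution by
\[
\Pr(y)\propto\cosh(\theta t),\qquad\Pr(x_0=1\mid y)=\tfrac14+q(t).
\]
We first show that $\kappa\lesssim\gamma/\theta$.

Suppose that some signs, with sum $z$, are known, and that $N$ signs remain. If $x_0$ is unknown, the remaining signs follow a mixture of two product laws $Q_\pm$. These have coordinate means $\pm\tanh\theta$ and weights proportional to $e^{\pm\theta z}$. Let $F$ be a $1$-Lipschitz function of the signs. The Efron--Stein inequality and a coordinatewise coupling give
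\begin{equation}\label{Eq:Q}
\Var_{Q_\pm}F\le N,\qquad|\E_{Q_+}F-\E_{Q_-}F|\le N\theta .
\end{equation}
In bounding $\kappa$, we may assume that the test function depends neither on the attacked tuple nor on $x_0$. This costs an additive $O(1)$.

\emph{(1) The attacked tuple is a sign.} Flipping one sign changes the probability of a database by a factor $e^{O(\theta)}$. So the two conditional laws of the other signs have density ratio $1+O(\theta)$. Each is at most $3$ times a mixture as above, whether or not $x_0$ is known. Center $F$ at $\E_{Q_+}F$. By \eqref{Eq:Q}, the two conditional means differ by $O(\theta)(\sqrt n+n\theta)\lesssim1+n\theta^2\lesssim\gamma/\theta$.

\emph{(2) The attacked tuple is $x_0$.} Its variance is at least $3/16$, and $\Cov(x_0,F)=\Cov(q(t),F)$. By symmetry, assume $z\ge0$, and put $\omega=e^{-2\theta z}$. Let $X$ be the sum of the remaining signs under $Q_+$. Since $q$ is even, conditioning on the mixture component and using \eqref{Eq:Q} gives
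\begin{equation}\label{Eq:three}
|\Cov(q(t),F)|\le\sqrt{N\Var\,q(X+z)}+\omega\sqrt{N\Var\,q(X-z)}+\omega N\theta\,\bigl|\E q(X+z)-\E q(X-z)\bigr| .
\end{equation}
The function $q$ is $\gamma\theta$-Lipschitz. So the three terms are at most $\gamma/\theta$ times
\[
N\theta^2,\qquad\omega N\theta^2,\qquad2\omega N\theta^2\cdot\theta z,
\]
respectively. If $N\theta^2\le1$, all three factors are $O(1)$. If $z>N\theta/4$, then $\omega\le e^{-\theta z}e^{-N\theta^2/4}$, and the last two factors are $O(1)$.

For the remaining cases, let $N\theta^2>1$. By Hoeffding's inequality, $\Pr(X<N\theta/2)\le e^{-cN\theta^2}$ for an absolute $c>0$. On $[N\theta/4,\infty)$ we have $|q'|\le4\gamma/(N\theta)$. Also $\E(X-\E X)^4\lesssim N^2$. For any shift $b\ge-N\theta/4$, comparing $q(X+b)$ with $q(\E X+b)$ gives
\[
\Var\,q(X+b)\lesssim\frac{\gamma^2}{N\theta^2}+\gamma^2N\theta^2e^{-cN\theta^2/2}\lesssim\frac{\gamma^2}{N\theta^2}.
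\]
This bounds the first term of \eqref{Eq:three} by $O(\gamma/\theta)$, and also the second when $z\le N\theta/4$. For such $z$, the third term is at most
\[
\omega N\theta\cdot2z\Bigl(\frac{4\gamma}{N\theta}+\gamma\theta e^{-cN\theta^2}\Bigr)\lesssim\omega\gamma z\lesssim\gamma/\theta .
\]
This proves $\kappa\lesssim\gamma/\theta$.

\emph{(3) The leakage.} The query counts the positive signs, so $S\le\kappa$. Take $\lambda=1/(4\theta)$. Then $(\kappa/\lambda)\log n\lesssim\gamma\log n\le\alpha$.

The output $n/2$ has likelihood proportional to $e^{-2\theta|t|}$. So the posterior weight of $t$ is within a factor $2$ of $\binom{n}{(n+t)/2}e^{-\theta|t|}$. The binomial coefficient is nonincreasing in $|t|$. Hence the posterior mean of $\theta|t|$ is $O(1)$, and the posterior probability of $x_0=1$ is $1/4+O(\gamma)$.

Under the prior, $|t|\ge n\theta/2$ with probability $1-o(1)$. So the prior probability of $x_0=1$ is at least
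\[
\tfrac14+(1-o(1))\,\gamma\log(n\theta^2/2)=\tfrac14+\tfrac\alpha6-o(1).
\]
By Bayes' rule, the change in the log odds of $x_0$ is the log likelihood ratio of the output. The log odds function has derivative at least $4$. The output densities are continuous, so the leakage is at least $2\alpha/3-o(1)\ge\alpha/2$.
\end{proof}

\noindent\textbf{Remark 2.} The distribution in Example 1 is the law of the signs above, with $\theta=10\sqrt{\log n/n}$. Part (1) gives $S\le\kappa\lesssim1+n\theta^2\lesssim\log n$. Changing the conditioning from $y_1=1$ to $y_1=-1$ moves weight $\tanh\theta$ from $Q_+$ to $Q_-$. By Hoeffding's inequality, $\pm t\ge n\theta/2$ under $Q_\pm$, except with probability $o(\theta)$. So every coupling of the two conditional laws changes the count by at least $n\theta/2=5\sqrt{n\log n}$ with positive probability.

\end{document}
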